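\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\def\pP{{\mathbb P}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\zZ{{\mathbb Z}}
\def\iI{{\mathbb I}}

\title{A Sharp Worst-Case Error Floor for Learning the Distribution of a Time-Varying Field with a Location-Unaware Mobile Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile sensor with no location information can learn the distribution of a random field at a point of its path. With spatial sampling rate $n$ and $N$ independent trials, the known bound on the error in the distribution function is $\mathcal O(n^{-1/2}+N^{-1/2})$. We ask how far additional trials can reduce this error. The point is fixed and interior, and the sampling locations form a renewal process with steps of size $\mathcal O(1/n)$. The field is bounded, Lipschitz in space, independent of the locations, and has bounded marginal densities. It may vary arbitrarily in time. We show that the minimax error is of order $1/\sqrt{n\log n}$ for all $N\geq n^{1+\varepsilon}$, including $N=\infty$. The lower bound comes from a step law under which two fields, whose distributions are this far apart, give data with exactly the same law. For fields that are stationary in time, the minimax error stays at this order from $n^{1+\varepsilon}$ to $e^{cn}$ trials. The matching upper bound is attained by an estimator that does not know the step law.
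\end{abstract}

\section{Introduction}

A single sound meter, carried along the same route every day, can describe the noise on the whole route. If the meter has no positioning hardware, its readings come without locations. Pai and Kumar \cite{PK} showed that the distribution of the field at a given point can still be learned from such readings, and Pai \cite{Pai} sharpened their bound. One term of that bound does not decrease when the route is repeated. This work determines how much of that term is unavoidable.

The setting is that of \cite{Pai}. A bounded field $X(u,t)$ is Lipschitz in the location $u\in[0,1]$ and has bounded marginal densities. No regularity in the time $t$ is assumed. The sensor reads the field at regular times. Its steps between readings are independent and identically distributed (i.i.d.), have mean $1/n$, are at most $\lambda/n$, and are independent of the field. From $N$ independent trials, the cumulative distribution function (CDF) of the field at a fixed $s\in(0,1)$ is to be estimated in the supremum norm. The estimator of \cite{Pai} has error $\mathcal O(n^{-1/2}+N^{-1/2})$.

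For any fixed $\varepsilon>0$ and all large $n$, we prove the following.
\begin{enumerate}
\item There are a step law and two fields whose CDFs at $s$ differ by at least $c/\sqrt{n\log n}$, although the complete record of a trial has the same law for both. No number of trials removes this error, even if the step law is known.
\item For the same step law there are two fields, both \emph{stationary in time}, that are equally far apart and cannot be reliably distinguished with $e^{cn}$ trials.
\item With $N\geq n^{1+\varepsilon}$ trials, an explicit estimator has error $\mathcal O(1/\sqrt{n\log n})$ for every field and step law in the model. It uses the rate $n$ and no other knowledge of the step law.
\end{enumerate}
Thus, in the worst case, the term $n^{-1/2}$ of \cite{Pai} can be improved by a factor of order $\sqrt{\log n}$ and by no more.

\textit{Prior art}: Sampling with mobile sensors at known locations is analyzed in \cite{UV}. The renewal model for unknown locations is due to Kumar \cite{Kumar}, who treated bandlimited fields. Bandlimited fields that evolve in time are treated in \cite{SK}. The closest works are \cite{PK} and \cite{Pai}, which bound the error for $N=\infty$ by $\mathcal O(n^{-1/3})$ and $\mathcal O(n^{-1/2})$ respectively. Both results are upper bounds for an estimator that keeps one reading from each trial.

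Our estimator uses the deconvolution kernel of Stefanski and Carroll \cite{SC}. Logarithmic rates are classical for Gaussian deconvolution \cite{Fan}. For small Gaussian noise of known standard deviation $\sigma\geq N^{-1/2+\varepsilon}$, Durot and Mukherjee \cite{DM} obtain the minimax Wasserstein error $\sigma/\sqrt{\log N}$. The location error of the sensor is nearly Gaussian with standard deviation of order $n^{-1/2}$. The analogy therefore suggests an error $1/\sqrt{n\log N}$, which would reach order $1/n$ at $N=e^{cn}$. Our results show that the improvement stops at polynomial $N$.

The lower bound starts from a familiar fact: a random shift of the index damps an oscillating signal. This fact underlies lower bounds for deconvolution \cite{Fan} and for mean-based trace reconstruction \cite{DOS,NP}. It leaves a small residual, which enough trials would detect. The new step is to cancel the residual exactly, using fine structure in the step law. This is a form of aliasing. Aliasing of power spectra under renewal sampling was studied by Shapiro and Silverman \cite{SS}.

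\section{Assumptions on the Spatial Field}

Time is counted in sampling periods from the start of a trial, so only the times $k=1,2,\ldots$ matter. Fix $\alpha,b,L>0$ with $2bL>1$. A random field $X(u,k)$, $u\in[0,1]$, is \emph{admissible} if
\[
|X(u,k)|\leq b,\qquad |X(u,k)-X(u',k)|\leq\alpha|u-u'|,
\]
and each $X(u,k)$ has a density bounded by $L$. (If $2bL\leq1$, no marginal law other than the uniform one is possible.) These conditions give
\begin{equation}\label{eq:cdflip}
|\pP(X(u,k)\leq x)-\pP(X(u',k)\leq x)|\leq L\alpha|u-u'|.
\end{equation}
The field is \emph{stationary} if the sequence of random functions $X(\cdot,1),X(\cdot,2),\ldots$ is strictly stationary.

\section{Location-Unaware Sensing Model and Minimax Error}

Fix $\lambda>1$ and let $n$ be a positive integer. A step law is \emph{admissible} if $0<\theta\leq\lambda/n$ and $\eE\theta=1/n$. For i.i.d.\ steps $\theta_1,\theta_2,\ldots$, put
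\[
S_k=\theta_1+\cdots+\theta_k,\qquad M=\max\{k:S_k\leq1\},\qquad Y_k=X(S_k,k)\quad(k\leq M).
\]
The \emph{record} of a trial is $(M;Y_1,\ldots,Y_M)$. Trials are i.i.d., and within a trial the field is independent of the steps. This independence is implicit in the proof of \cite[Lemma 1]{Pai}, where a probability conditioned on the location error is bounded using the marginal density.

Fix $s\in(0,1)$. As in \cite{Pai}, the target is the law of the field at $s$ at the time when the sensor is estimated to pass $s$:
\begin{equation}\label{eq:target}
F(x)=\pP(X(s,K)\leq x)=\sum_k\pP(K=k)G_k(x),
\end{equation}
where $K=\lfloor(M-1)s\rfloor+1$ and $G_k(x)=\pP(X(s,k)\leq x)$. Note that $|K-sM|\leq1$. For a stationary field, $F$ is simply the CDF of the field at $s$. The minimax error is
\[
\mathcal R(n,N)=\inf_{\hat F}\ \sup\ \eE\sup_x|\hat F(x)-F(x)|.
\]
Here $\hat F$ is any function of $N$ records, and the outer supremum is over admissible fields and step laws. For $N=\infty$ the estimator sees an infinite sequence of records. Restricting to stationary fields defines $\mathcal R_{\rm st}(n,N)\leq\mathcal R(n,N)$.

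Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $s,\lambda,\alpha,b,L$, and on $\varepsilon$ where it appears. We always take $n$ large in terms of these parameters. The indicator function is $\iI(\cdot)$, and $\eE[Z;E]$ means $\eE[Z\,\iI(E)]$.

We will use two standard consequences of Wald's identities.

\begin{prop}\label{prop:wald}
For an admissible step law, let $\sigma^2={\rm Var}(n\theta)\leq\lambda$ and $R_k=nS_k-k$. Then
\[
\eE(M-n)^2\leq C(\sigma^2n+1),\qquad \eE(n-M-R_n)^2\leq C\sqrt n.
\]
\end{prop}
\begin{proof}
The stopping time $M+1$ satisfies $n<nS_{M+1}\leq n+\lambda$, so $|n-M-R_{M+1}|\leq\lambda$. Wald's identities give $\eE(M+1)\leq n+\lambda$ and $\eE R_{M+1}^2=\sigma^2\eE(M+1)$, which proves the first bound. Next,
\[
R_{M+1}-R_n=\sum_i(n\theta_i-1)\big(\iI(i\leq M+1)-\iI(i\leq n)\big)
\]
is a sum of martingale differences. Its second moment is $\sigma^2\eE|M+1-n|\leq C\sqrt n$.
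\end{proof}

\section{Limits on Distribution Learning of the Spatial Field}

\begin{theorem}\label{thm:lower}
For all large $n$ there are an admissible step law and admissible fields $X^0,X^1,X^2$, with $X^0$ and $X^1$ stationary, whose targets $F^i$ and record laws $P^i$ satisfy
\[
F^i(0)-F^0(0)\geq\frac{c}{\sqrt{n\log n}}\quad(i=1,2),\qquad d_{\rm TV}(P^1,P^0)\leq e^{-cn},\qquad P^2=P^0.
\]
Consequently, for a constant $c'>0$,
\[
\mathcal R(n,N)\geq\frac{c'}{\sqrt{n\log n}}\quad(N\leq\infty),\qquad
\mathcal R_{\rm st}(n,N)\geq\frac{c'}{\sqrt{n\log n}}\quad(N\leq e^{c'n}).
\]
Both bounds hold even for estimators that know the step law.
\end{theorem}

\begin{proof}
The main ingredient is a function of location that is large at $s$, but has mean zero at every relevant sampling time, conditionally on the number of samples.

\begin{lemma}\label{lem:alias}
There is a constant $c_0>0$ such that the following holds for all large $n$, with $\mathcal K=\{k:|k-ns|\leq c_0n\}$. There exist an admissible step law with $M\leq2n$, an integer $\ell$ with $\sqrt{n\log n}\leq\ell\leq C\sqrt{n\log n}$, and functions $g,\gamma:\rR\to\rR$ such that, for $1\leq k,k'\leq2n$:
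\begin{enumerate}
\item[(a)] $g$ and $2n\gamma$ take values in $[-1,1]$ and are $C\ell$-Lipschitz, and $g(s)+\gamma(s)\geq1/2$;
\item[(b)] $g(S_k)g(S_{k'})=0$ if $|k-k'|\geq\ell$;
\item[(c)] $\eE[g(S_k)+\gamma(S_k)\mid M]=0$ if $k\in\mathcal K$;
\item[(d)] $\eE|g(S_k)+\gamma(S_k)|\leq e^{-cn}$ if $k\notin\mathcal K$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:alias}, and its idea is as follows. The function $g$ is a short wave of wavelength about $1/\ell$, centered at $s$. The location error makes $\eE[g(S_k)\mid M]$ smaller than a high power of $1/n$. The steps lie very close to a lattice, and the offset of $S_k$ from the lattice reveals $k$. The offset also affects whether a sample near the end of the path falls just inside or just outside it. A function $\gamma$ of the offset can therefore cancel the residual for each $k\in\mathcal K$ and each value of $M$. The Lipschitz constant needed for this exceeds the residual by only a fixed power of $n$.

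The lemma concerns one reading at a time, whereas an estimator sees all readings together. We now build fields for which the law of the whole record is linear in $g+\gamma$.

\textit{The fields.} For $v\in[-1,1]$ and $|\chi|\leq1/2$, let
\[
Q(v,\chi)=\begin{cases}(v-\chi)/(1+\chi),&v\leq\chi,\\ (v-\chi)/(1-\chi),&v>\chi.\end{cases}
\]
This function is $2$-Lipschitz in $\chi$. If $V$ is uniform on $[-1,1]$, then $Q(V,\chi)$ has density $\frac12(1+\chi\psi(y))$ on $[-1,1]$, where $\psi(y)=1$ for $y\leq0$ and $\psi(y)=-1$ for $y>0$.

Let $a=1/(L\ell)$. Draw independently a fair coin, a uniform $J\in\{0,\ldots,2n\ell-1\}$, a uniform $U\in[-b,b]\setminus[-a,a]$, and uniform $V_1,V_2,\ldots\in[-1,1]$. Call time $k$ \emph{active} if $k\equiv J\pmod\ell$, and \emph{marked} if $k\equiv J\pmod{2n\ell}$. All three fields have the form
\[
X(u,k)=\begin{cases}a\,Q(V_k,\chi_k(u)),&k\text{ active},\\ U,&\text{otherwise}.\end{cases}
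\]
For $X^0$ take $\chi_k=0$. For $X^1$ take
\[
\chi_k(u)=\begin{cases}\eta\,g(u),&\text{if the coin shows heads},\\ 2n\eta\,\gamma(u)\,\iI(k\text{ marked}),&\text{if it shows tails},\end{cases}
\]
where $\eta\in(0,1/2]$ is a constant. For $X^2$ take this $\chi_k$ when $k\in\mathcal K$, and $\chi_k=0$ otherwise.

By (a), the fields have Lipschitz constant at most $2a\eta C\ell=2\eta C/L$. This is at most $\alpha$ for small $\eta$. Each marginal density is at most $3/(4a\ell)\leq L$ on $[-a,a]$, and at most $1/(2b-2a)\leq L$ elsewhere. So the fields are admissible. The law of $J$ is invariant under shifts modulo $2n\ell$, so $X^0$ and $X^1$ are stationary.

Put $J_0=J\bmod\ell$. Given $J_0$, each active time is marked with probability $1/(2n)$. Hence, for $X^1$ and active $k$,
\begin{equation}\label{eq:meantilt}
\eE[\chi_k(u)\mid J_0]=\frac\eta2\big(g(u)+\gamma(u)\big).
\end{equation}

\textit{The targets.} Each time is active with probability $1/\ell$. By \eqref{eq:meantilt} and (a),
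\[
\pP(X^1(s,k)\leq0)-\pP(X^0(s,k)\leq0)=\frac{\eta\,(g(s)+\gamma(s))}{4\ell}\geq\frac{\eta}{8\ell}.
\]
For $X^2$ the difference is the same when $k\in\mathcal K$, and zero otherwise. Proposition \ref{prop:wald} and Chebyshev's inequality give $\pP(K\in\mathcal K)\geq1/2$. The separation of the targets now follows from \eqref{eq:target}.

\textit{The records.} Let $\mathcal A$ be the set of active times $k\leq M$, and put $y_k=Y_k/a$ for $k\in\mathcal A$. The record is a function of $(U,J_0,M,(y_k)_{k\in\mathcal A})$, so it suffices to compare the laws of this vector. Condition on the steps, $U$, $J$ and the coin. The $y_k$ are then independent, and their joint density relative to the uniform law is
\[
\prod_{k\in\mathcal A}\big(1+\chi_k(S_k)\psi(y_k)\big)=1+\sum_{k\in\mathcal A}\chi_k(S_k)\psi(y_k).
\]
The equality holds because at most one factor differs from $1$. On heads this follows from (b). On tails it follows because at most one of the times $1,\ldots,2n$ is marked.

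The triple $(U,J_0,M)$ determines $\mathcal A$ and has the same law for all three fields. Average the density conditionally on this triple and use \eqref{eq:meantilt}. The likelihood ratio of the vector under $X^1$, relative to $X^0$, is
\[
1+\frac\eta2\sum_{k\in\mathcal A}\psi(y_k)\,\eE[g(S_k)+\gamma(S_k)\mid M].
\]
For $X^2$ the sum is restricted to $\mathcal A\cap\mathcal K$. It vanishes by (c), so $P^2=P^0$. For $X^1$ only the terms with $k\notin\mathcal K$ remain, and (d) gives $d_{\rm TV}(P^1,P^0)\leq2ne^{-cn}$. Decreasing $c$ absorbs the factor $2n$.

Finally, by the triangle inequality, the expected errors of any $\hat F(0)$ under $X^0$ and $X^i$ sum to at least
\[
\big(F^i(0)-F^0(0)\big)\Big(1-d_{\rm TV}\big((P^i)^{\otimes N},(P^0)^{\otimes N}\big)\Big).
\]
The total variation distance here is zero for $i=2$ and at most $Ne^{-cn}$ for $i=1$. This proves both minimax bounds.
\end{proof}

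The marginal laws of $X^2$ change very little with time. At any location, its CDFs at two times differ by at most $1/\ell\leq1/\sqrt{n\log n}$. Some change is needed for exact equality of the record laws, as the next proposition shows. It is proved in Appendix \ref{app:fast}.

\begin{prop}\label{prop:fast}
For the step law constructed in Theorem \ref{thm:lower}, there is an estimator based on $4^n$ trials with $\eE\sup_x|\hat F(x)-F(x)|\leq C/n$ for every stationary admissible field.
\end{prop}

So, for stationary fields and this step law, the number of trials needed to reach error of order $1/n$ is $e^{\Theta(n)}$. By Theorem \ref{thm:lower}, exponentially many are already needed to reach error $o(1/\sqrt{n\log n})$.

\section{Distribution Learning at the Optimal Rate}

We use two published results.

\begin{prop}[{Goldstein \cite{Gold}}]\label{prop:clt}
Let $R$ be a sum of $k$ i.i.d.\ centered variables with variance $\sigma^2>0$ and third absolute moment $m_3$. The $L^1$ distance between the CDF of $R/(\sigma\sqrt k)$ and the standard normal CDF is at most $m_3/(\sigma^3\sqrt k)$. Equivalently, the quantile coupling with a standard normal $Z$ satisfies $\eE|R-\sigma\sqrt kZ|\leq m_3/\sigma^2$.
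\end{prop}

For the summands $n\theta_i-1$ we have $m_3/\sigma^2\leq\lambda$. The coupling bound $\lambda$ also holds trivially when $\sigma=0$.

\begin{prop}[{DKW inequality \cite{Massart}}]\label{prop:dkw}
The empirical CDF of $N$ i.i.d.\ variables differs from their CDF by more than $t>0$ in the supremum norm with probability at most $2e^{-2Nt^2}$. In particular, the expected distance is at most $2/\sqrt N$.
\end{prop}

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$. For all large $n$ and all $N\geq n^{1+\varepsilon}$, there is an estimator $\hat F$, depending only on the records and on $n,s,\varepsilon$, such that
\[
\eE\sup_x|\hat F(x)-F(x)|\leq\frac{C}{\sqrt{n\log n}}
\]
for every admissible field and every admissible step law.
\end{theorem}

\begin{proof}
Readings at different times need not have related laws, so each $G_k$ is estimated from the $k$th readings alone. The sample count $M$ serves as a noisy measurement of $S_k$, and we deconvolve in $M$. We may assume that $N$ is finite. Split the trials into three groups of size $N'=\lfloor N/3\rfloor$.

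\textit{The estimator.} Let $\hat\sigma$ be the average of $\sqrt{\pi/(2n)}\,|M-n|$ over the first group. Put
\[
\delta=\min(\varepsilon/4,1/20),\qquad \nu=\sqrt{s\delta\log n},\qquad \kappa(y)=\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4.
\]
The function $\kappa$ is an even probability density with finite variance. Its characteristic function $\hat\kappa$ vanishes outside $[-1,1]$. Define
\[
\Psi(y)=\frac1{2\pi}\int_{-\nu}^{\nu}\cos(ty)\,\hat\kappa(t/\nu)\,e^{(1-s)t^2/2}\,dt.
\]
For a standard normal $Z$, Fourier inversion gives
\begin{equation}\label{eq:deconv}
\eE\,\Psi(y+\sqrt{1-s}\,Z)=\nu\kappa(\nu y).
\end{equation}
Let $\varphi$ be the centered normal density with variance $s$. If $\hat\sigma<1/\log n$, set $w_k=0$ for all $k$. Otherwise set
\[
z_k=\frac{ns-k}{\hat\sigma\sqrt n},\qquad
w_k(m)=\frac{\iI(|z_k|\leq\nu)}{\varphi(z_k)}\,\Psi\Big(\frac{n-m}{\hat\sigma\sqrt n}-z_k\Big).
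\]
The definitions give
\begin{equation}\label{eq:wbound}
\|\Psi\|_\infty+\|\Psi'\|_\infty\leq Cn^{\delta/2}\log n,\qquad \frac1{\varphi(\nu)}\leq Cn^{\delta/2},\qquad \|w_k\|_\infty\leq Cn^\delta\log n.
\end{equation}
Write $I_k(x)=\iI(k\leq M,\ Y_k\leq x)$, and let a bar denote an average over the second group. Define
\[
\hat G_k(x)=\overline{I_k(x)}+\overline{w_k(M)I_k(x)}-\overline{w_k(M)}\cdot\overline{I_k(x)}.
\]
The estimate $\hat F(x)$ is the average of $\hat G_K(x)$ over the values of $K$ in the third group, clipped to $[0,1]$.

\textit{The error.} Propositions \ref{prop:wald} and \ref{prop:clt} give $|\eE\hat\sigma-\sigma|\leq Cn^{-1/4}$ and ${\rm Var}(\hat\sigma)\leq C/N$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
|\hat\sigma-\sigma|\leq n^{-1/5}
\end{equation}
except on an event of probability at most $Cn^{-3/5}$. That event contributes at most $Cn^{-3/5}$ to the expected error. From now on, condition on a value of $\hat\sigma$ that satisfies \eqref{eq:good}. The population version of $\hat G_k$ is
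\[
G_k^*(x)=\eE I_k(x)+{\rm Cov}\big(w_k(M),I_k(x)\big).
\]

\begin{lemma}\label{lem:bias}
If \eqref{eq:good} holds, then $\sum_k\pP(K=k)\,\|G_k^*-G_k\|_\infty\leq C/\sqrt{n\log n}$.
\end{lemma}

The proof is in Appendix \ref{app:bias}. For the random part of the error, write
\[
w_k=\int_0^{\|w_k\|_\infty}\big(\iI(w_k>t)-\iI(w_k<-t)\big)\,dt.
\]
Each product $\iI(\pm w_k(M)>t)I_k(x)$ has the form $\iI(Y'\leq x)$ for a variable $Y'$ that may equal $+\infty$. Apply Proposition \ref{prop:dkw} to these variables and to $I_k$, and use the variance bound for $\overline{w_k(M)}$. This gives
\[
\eE\|\hat G_k-G_k^*\|_\infty\leq C(1+\|w_k\|_\infty)/\sqrt N.
\]
Next consider the empirical CDF of the unobserved values $X(s,K)$ in the third group. Its conditional expectation, given the values of $K$, is the average of $G_K$ over that group. By Jensen's inequality and Proposition \ref{prop:dkw}, this average is within expected distance $2/\sqrt{N'}$ of $F$. The groups are independent, and clipping does not increase the error. Therefore
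\[
\eE\|\hat F-F\|_\infty\leq\sum_k\pP(K=k)\,\eE\|\hat G_k-G_k\|_\infty+\frac2{\sqrt{N'}}
\leq\frac C{\sqrt{n\log n}}+\frac{Cn^\delta\log n}{\sqrt N}.
\]
The last term is at most $Cn^{-1/2-\varepsilon/4}\log n$, which completes the proof.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together determine the minimax errors up to constant factors:
\[
\mathcal R(n,N)\asymp\frac1{\sqrt{n\log n}}\quad(n^{1+\varepsilon}\leq N\leq\infty),\qquad
\mathcal R_{\rm st}(n,N)\asymp\frac1{\sqrt{n\log n}}\quad(n^{1+\varepsilon}\leq N\leq e^{c'n}).
\]
The logarithm has the same origin in both proofs. The location error damps a wave of frequency $f$ by a factor of about $e^{-cf^2/n}$. While this factor is a small power of $1/n$, the normal approximation is accurate enough to undo it. Once it is a large power of $1/n$, fine structure in the step law can hide what remains. Both thresholds occur at $f$ of order $\sqrt{n\log n}$.

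\section{Conclusion}

We have found the worst-case accuracy of location-unaware distribution learning at a fixed interior point, when the number of trials is at least $n^{1+\varepsilon}$. (i) The bound $\mathcal O(n^{-1/2})$ of \cite{Pai} improves to $\mathcal O(1/\sqrt{n\log n})$, without knowledge of the step law. (ii) No estimator achieves a smaller order, even with infinitely many trials. (iii) For stationary fields, no estimator achieves a smaller order with at most $e^{c'n}$ trials.

The lower bound uses two freedoms of the model. The step law is discrete and depends finely on $n$, and the field can jump between consecutive sampling times. We do not know whether the same floor holds when $n\theta$ has a fixed smooth density, or when the field changes by only $\mathcal O(1/n)$ per sampling period.

\begin{thebibliography}{99}
\bibitem{PK} M. Pai and A. Kumar. Distribution learning of a random spatial field with a location-unaware mobile sensor. In \emph{Advances in Neural Information Processing Systems 32}, 2019.
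\bibitem{Pai} M. Pai. On learning the distribution of a random spatial field in a location-unaware mobile sensing setup. arXiv:2311.02464, 2023.
\bibitem{UV} J. Unnikrishnan and M. Vetterli. Sampling and reconstruction of spatial fields using mobile sensors. arXiv:1211.0135, 2012.
\bibitem{Kumar} A. Kumar. Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966, 2015.
\bibitem{SK} S. Salgia and A. Kumar. On bandlimited spatiotemporal field sampling with location and time unaware mobile sensors. arXiv:1710.09454, 2017.
\bibitem{SC} L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 21:169--184, 1990.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19:1257--1272, 1991.
\bibitem{DM} C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.
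\bibitem{DOS} A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. In \emph{Proceedings of STOC}, 2017.
\bibitem{NP} F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{Proceedings of STOC}, 2017.
\bibitem{SS} H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. \emph{Journal of the Society for Industrial and Applied Mathematics}, 8:225--248, 1960.
\bibitem{Gold} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38:1672--1689, 2010.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.
\bibitem{Hoeff} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\end{thebibliography}

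\appendix

\section{Proof of Lemma \ref{lem:alias}}\label{app:alias}

\textit{Step 1: the step law.} Fix an integer $q\geq4/(1-s)$ with $1+1/q\leq\lambda$, and put $c_0=s(1-s)/(100q)$. Let
\[
p=\frac{\lfloor n/2\rfloor}{n},\qquad \tau=1+\frac1{4n},\qquad h=\frac{n^{-1}-n^{-4}\tau}{q+p},\qquad \Lambda=n(q+p)\in\zZ.
\]
The steps are
\[
\theta_i=h(q+\beta_i)+n^{-4}(\tau+\zeta_i),
\]
with all $\beta_i$ and $\zeta_i$ independent. Each $\beta_i$ is Bernoulli$(p)$. With probability $1/(8n)$, $\zeta_i$ is drawn uniformly from $\{-n,\ldots,n\}$, and otherwise it is zero. Then $\eE\theta_i=1/n$. Since $nh\to1/(q+\frac12)$, we have $q/(q+1)<n\theta_i<(q+1)/q$ for large $n$. So the law is admissible and $M<2n$.

Put $B_j=\sum_{i\leq j}\beta_i$, $T_j=qj+B_j$ and $D_j=\sum_{i\leq j}\zeta_i$. The sequences $(T_j)$ and $(D_j)$ are independent, and
\begin{equation}\label{eq:digits}
S_j=hT_j+n^{-4}(j\tau+D_j),\qquad 1=h\Lambda+n^{-4}n\tau.
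\end{equation}
For $j\leq2n$, the second term in each expression is at most $4n^{-2}\leq h/8$ in absolute value. Hence, with $d_j=\lfloor(n-j)\tau\rfloor$,
\begin{equation}\label{eq:event}
\{M\geq j\}=\{T_j<\Lambda\}\cup\{T_j=\Lambda,\ D_j\leq d_j\}.
\end{equation}
Let $\mathcal M=\{j:qj\leq\Lambda\leq(q+1)j\}$. For $j\notin\mathcal M$, the event $\{M\geq j\}$ is certain or impossible. For $j\in\mathcal M$, we have $\pP(T_j=\Lambda)>0$, $|j-n|\leq n/q$ and $|d_j|\leq n/2$. The $d_j$ are distinct because $\tau>1$. By the choice of $q$ and $c_0$,
\begin{equation}\label{eq:sizes}
k\geq sn/2\quad\text{and}\quad j-k\geq(1-s)n/2\qquad(k\in\mathcal K,\ j\in\mathcal M).
\end{equation}

\textit{Step 2: a wave with very small conditional means.} Let $A\geq1$ be a constant to be chosen. Put $\ell=\lceil A\sqrt{n\log n}\,\rceil$ and $\omega=\ell/n$. For $t\in\zZ$ define
\[
f^*(t)=\cos\big(\omega(t-s\Lambda)\big)\,e^{-(t-s\Lambda)^2/(2n)},\qquad f(t)=f^*(t)\,\iI(|t-s\Lambda|\leq\ell).
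\]
Then $|f-f^*|\leq n^{-A^2/2}$. We claim that, if $A$ is large enough,
\begin{equation}\label{eq:small}
\big|\eE[f(T_k)\mid B_j=m]\big|\leq n^{-12}\qquad(k\in\mathcal K,\ j\in\mathcal M,\ 0\leq m\leq j).
\end{equation}
Given $B_j=m$, the ones among $\beta_1,\ldots,\beta_j$ occupy a uniformly random set of $m$ positions. Put $\rho=m/j$.

Suppose first that $\rho\notin[1/4,3/4]$. The conditional mean of $T_k-s\Lambda$ is $k(\rho-p)+(k-ns)(q+p)$. Its absolute value is at least $sn/10-sn/50$. Since $\ell=o(n)$, Hoeffding's inequality for sampling without replacement \cite{Hoeff} shows that $f(T_k)\neq0$ with conditional probability at most $e^{-cn}$. This gives \eqref{eq:small}.

Now suppose that $\rho\in[1/4,3/4]$. The conditional law does not depend on the Bernoulli parameter, so we may compute it with parameter $\rho$. Then $m$ is a mode of $B_j$ and has probability at least $1/(j+1)$. The characteristic function $\phi(v)=1-\rho+\rho e^{iv}$ satisfies $|\phi(v)|\leq\exp(-\frac38\sin^2(v/2))$. If $|y|\leq\pi$, one of $v$ and $v+y$ is at distance at least $|y|/2$ from $2\pi\zZ$. Fourier inversion and \eqref{eq:sizes} therefore give
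\[
\big|\eE[e^{iyT_k}\mid B_j=m]\big|\leq\frac{j+1}{2\pi}\int_{-\pi}^{\pi}|\phi(v+y)|^k\,|\phi(v)|^{j-k}\,dv\leq2n\,e^{-c_1ny^2},
\]
where $c_1>0$ depends only on $s$. We have $f^*(t)={\rm Re}\,\eE e^{i\Omega(t-s\Lambda)}$, where $\Omega$ is normal with mean $\omega$ and variance $1/n$. Also $\pP(|\Omega-\omega|>\omega/2)\leq2n^{-A^2/8}$. So the left side of \eqref{eq:small} is at most
\[
2n^{1-c_1A^2/4}+2n^{-A^2/8}+n^{-A^2/2}.
\]
A sufficiently large $A$, depending only on $s$, proves the claim.

\textit{Step 3: exact cancellation.} Fix $k\in\mathcal K$. We construct $\gamma_k:\zZ\to\rR$ such that
\begin{equation}\label{eq:exact}
\|\gamma_k\|_\infty\leq n^{-9},\qquad \eE[f(T_k)+\gamma_k(D_k)\mid M]=0.
\end{equation}
Put $\bar f=\eE f(T_k)$ and $\Delta=f(T_k)-\bar f$. By \eqref{eq:small}, $|\bar f|\leq n^{-12}$, and $|\eE[\Delta\mid T_j]|\leq2n^{-12}$ for $j\in\mathcal M$. For these $j$ define
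\[
r_j=\frac{\eE[\Delta;M\geq j]}{\pP(T_j=\Lambda)}.
\]
By \eqref{eq:event}, independence, and $\eE\Delta=0$, the numerator has two expressions:
\begin{align*}
\eE[\Delta;M\geq j]&=\eE[\Delta;T_j<\Lambda]+\pP(D_j\leq d_j)\,\eE[\Delta;T_j=\Lambda]\\
&=-\eE[\Delta;T_j>\Lambda]-\pP(D_j>d_j)\,\eE[\Delta;T_j=\Lambda].
\end{align*}
The binomial law is unimodal. So $\pP(T_j=t)\leq\pP(T_j=\Lambda)$ holds either for all $t<\Lambda$ or for all $t>\Lambda$. The corresponding expression gives $|r_j|\leq2(j+1)n^{-12}\leq4n^{-11}$.

Consider the square linear system
\begin{equation}\label{eq:system}
\eE\,\Gamma\big(d_j-(D_j-D_k)\big)=-r_j\qquad(j\in\mathcal M)
\end{equation}
for a function $\Gamma:\zZ\to\rR$ that vanishes outside $\{d_j:j\in\mathcal M\}$. Its matrix has entries $\pP(D_j-D_k=d_j-d_{j'})$. They are nonnegative, and each row sum is at most $1$. Each diagonal entry is at least $1-2n/(8n)=3/4$. The matrix is thus within $1/2$ of the identity in the operator norm on $\ell^\infty$. Hence \eqref{eq:system} has a solution with $\|\Gamma\|_\infty\leq2\max_j|r_j|\leq8n^{-11}$.

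For $|d|\leq n$, the event that exactly one of $\zeta_1,\ldots,\zeta_k$ is drawn from the uniform law, and equals $d$, shows that
\[
\pP(D_k=d)\geq\frac k{8n}\cdot\frac34\cdot\frac1{2n+1}\geq\frac cn.
\]
Set $\tilde\gamma(d)=(\Gamma(d)-\Gamma(d-1))/\pP(D_k=d)$ for $|d|\leq n$, and $\tilde\gamma(d)=0$ otherwise. Then $\|\tilde\gamma\|_\infty\leq Cn^{-10}$. Telescoping gives
\[
\eE[\tilde\gamma(D_k);D_k\leq d]=\Gamma(d)\quad(d\in\zZ),\qquad \eE\tilde\gamma(D_k)=0.
\]
For $j\in\mathcal M$, the variables $T_j$, $D_k$ and $D_j-D_k$ are independent. So \eqref{eq:event} and \eqref{eq:system} give
\[
\eE[\tilde\gamma(D_k);M\geq j]=\pP(T_j=\Lambda)\,\eE\,\Gamma\big(d_j-(D_j-D_k)\big)=-\eE[\Delta;M\geq j].
\]
Thus $\eE[\Delta+\tilde\gamma(D_k);M\geq j]=0$ for $j\in\mathcal M$. The same holds for $j\notin\mathcal M$, since the event is then trivial and both summands have mean zero. Taking differences in $j$ proves \eqref{eq:exact} with $\gamma_k=\tilde\gamma-\bar f$.

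\textit{Step 4: functions of the location alone.} For each $t\in\zZ$, let $g=f(t)$ on $[h(t-\frac14),h(t+\frac14)]$, and interpolate linearly between these intervals. By \eqref{eq:digits}, $g(S_k)=f(T_k)$ for $k\leq2n$. We have $|g|\leq1$ and
\[
|f(t+1)-f(t)|\leq\omega+n^{-1/2}+2n^{-A^2/2}\leq C\omega.
\]
So $g$ has Lipschitz constant at most $C\omega/h\leq C\ell$. Since $s/h=s\Lambda+o(1)$, we also have $g(s)\to1$.

To define $\gamma$, consider the points
\[
ht+n^{-4}(k\tau+d),\qquad t,k,d\in\zZ,\quad 1\leq k\leq2n,\quad |d|\leq kn.
\]
Points with different $t$ are at least $h/2$ apart. The integer $4n(k\tau+d)=k+4n(k+d)$ determines $k$ through its residue modulo $4n$, and then determines $d$. So distinct triples $(t,k,d)$ give points at least $n^{-5}/4$ apart. At the point with triple $(t,k,d)$, set $\gamma=\gamma_k(d)$ if $k\in\mathcal K$ and $\gamma=0$ otherwise. Interpolate linearly between these points. Then $|\gamma|\leq n^{-9}$ and $\gamma$ is $8n^{-4}$-Lipschitz. This proves (a).

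If $|k-k'|\geq\ell$, then $|T_k-T_{k'}|\geq q\ell>2\ell$, which proves (b). Part (c) is \eqref{eq:exact}. If $k\notin\mathcal K$ and $k\leq2n$, then $\gamma(S_k)=0$ and $|\eE T_k-s\Lambda|=|k-ns|(q+p)\geq c_0n$. Hoeffding's inequality gives $\pP(|T_k-s\Lambda|\leq\ell)\leq e^{-cn}$, which proves (d). \qed

\section{Proof of Proposition \ref{prop:fast}}\label{app:fast}

We keep the notation of Appendix \ref{app:alias}. Let $m^*=\lfloor\Lambda/(q+1)\rfloor+1\leq n$ and $k^*=\lfloor sm^*\rfloor$. Call a trial \emph{fast} if $M<m^*$. By \eqref{eq:event}, a trial is fast whenever $\beta_1=\cdots=\beta_{m^*}=1$. So a trial is fast with probability at least $3^{-n}$.

In a fast trial $T_{m^*}\geq\Lambda$, so at most $q+1$ of $\beta_1,\ldots,\beta_{m^*}$ are zero. Hence $|T_{k^*}-s\Lambda|\leq C$ and $|S_{k^*}-s|\leq C/n$. In particular $k^*\leq M$. By \eqref{eq:cdflip}, stationarity, and the independence of the field and the steps, the CDF of $Y_{k^*}$ in a fast trial is within $C/n$ of $F$.

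By Chebyshev's inequality, at least $n^2$ of the $4^n$ trials are fast, except with probability $\mathcal O(1/n)$. Let $\hat F$ be the empirical CDF of $Y_{k^*}$ over the fast trials, or zero if there are none. Proposition \ref{prop:dkw} gives the result. \qed

\section{Proof of Lemma \ref{lem:bias}}\label{app:bias}

\textit{Step 1: decomposition.} Fix $k$ and $x$. Let $H(u)=\pP(X(u,k)\leq x)-G_k(x)$ on $[0,1]$, extended continuously by constants to $\rR$. By \eqref{eq:cdflip}, $H$ is $L\alpha$-Lipschitz, and $H(s)=0$. The conditional mean of $I_k(x)$ given the steps is $(G_k(x)+H(S_k))\,\iI(S_k\leq1)$. Therefore
\begin{equation}\label{eq:decomp}
\begin{split}
|G_k^*(x)-G_k(x)|\leq{}&|\eE H(S_k)|\,|1-\eE w_k(M)|+\big|\eE[w_k(M)H(S_k)]\big|\\
&+(1+2\|w_k\|_\infty)\,\pP(S_k>1).
\end{split}
\end{equation}
Put $e_k=|k/n-s|+\sigma\sqrt k/n$, so that $\eE(S_k-s)^2\leq e_k^2$. Then $|\eE H(S_k)|\leq Ce_k$, and Markov's inequality gives $\pP(S_k>1)\leq C\min(e_k,e_k^2)$. In particular, $\|G_k^*-G_k\|_\infty\leq Ce_k$ whenever $w_k=0$.

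\textit{Step 2: the terms with zero weight.} If $\hat\sigma<1/\log n$, all weights vanish and $\sigma\leq2/\log n$. By Proposition \ref{prop:wald}, the sum in the lemma is at most $C\,\eE e_K\leq C(\sigma/\sqrt n+1/n)$, which suffices.

Assume from now on that $\hat\sigma\geq1/\log n$. By \eqref{eq:good}, $\hat\sigma\leq C$ and $|\sigma/\hat\sigma-1|\leq n^{-1/5}\log n$. It follows that $e_k\leq C(1+|z_k|)/\sqrt n$ for all $k$. Proposition \ref{prop:wald} gives $\eE z_K^2\leq C$. So the indices with $|z_k|>\nu$ contribute at most
\[
\frac C{\sqrt n}\,\eE\big[1+|z_K|;\ |z_K|>\nu\big]\leq\frac{C\,\eE z_K^2}{\nu\sqrt n}\leq\frac C{\nu\sqrt n}.
\]

\textit{Step 3: normal approximation.} Fix $k$ with $|z_k|\leq\nu$ and write $z=z_k$. Then $|k/n-s|\leq C\nu/\sqrt n$, so $k<n$. Put
\[
\xi_1=\frac{R_k}{\hat\sigma\sqrt n},\qquad \xi_2=\frac{n-M}{\hat\sigma\sqrt n}.
\]
Apply Proposition \ref{prop:clt} separately to the independent sums $R_k$ and $R_n-R_k$, and use Proposition \ref{prop:wald}. On an enlarged probability space, this gives independent standard normals $Z_1,Z_2$ such that
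\begin{equation}\label{eq:couple}
\eE|\xi_1-\tilde\xi_1|+\eE|\xi_2-\tilde\xi_2|\leq Cn^{-1/5}\log n,
\end{equation}
where $\tilde\xi_1=\sqrt s\,Z_1$ and $\tilde\xi_2=\tilde\xi_1+\sqrt{1-s}\,Z_2$. Define
\[
W(y)=\frac{\Psi(y-z)}{\varphi(z)},\qquad \tilde H(y)=\sqrt n\,H\Big(s+\frac{\hat\sigma(y-z)}{\sqrt n}\Big).
\]
Then $w_k(M)=W(\xi_2)$ and $\sqrt n\,H(S_k)=\tilde H(\xi_1)$. The function $\tilde H$ is $C$-Lipschitz and vanishes at $z$. By \eqref{eq:deconv},
\begin{align*}
|\eE W(\tilde\xi_2)-1|&=\frac1{\varphi(z)}\Big|\int\kappa(y)\big(\varphi(z+y/\nu)-\varphi(z)\big)\,dy\Big|\leq\frac C{\nu^2\varphi(z)},\\
\big|\eE[W(\tilde\xi_2)\tilde H(\tilde\xi_1)]\big|&=\frac1{\varphi(z)}\Big|\int\kappa(y)\,\tilde H(z+y/\nu)\,\varphi(z+y/\nu)\,dy\Big|\leq\frac C{\nu\varphi(z)}.
\end{align*}
The first bound uses that $\kappa$ is even with finite variance and that $\varphi''$ is bounded.

We now replace $\tilde\xi_i$ by $\xi_i$. By \eqref{eq:wbound}, $\|W\|_\infty$ and $\|W'\|_\infty$ are at most $Cn^{1/20}\log n$. So \eqref{eq:couple} gives
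\[
\eE|W(\xi_2)-W(\tilde\xi_2)|^2\leq2\|W\|_\infty\|W'\|_\infty\,\eE|\xi_2-\tilde\xi_2|\leq Cn^{-1/10}\log^3n.
\]
We also have $\eE\tilde H(\tilde\xi_1)^2\leq C\nu^2$ and $\|W\|_\infty\,\eE|\tilde H(\xi_1)-\tilde H(\tilde\xi_1)|\leq Cn^{-3/20}\log^2n$. By the Cauchy--Schwarz inequality, the replacement changes each of $\eE W(\tilde\xi_2)$ and $\eE[W(\tilde\xi_2)\tilde H(\tilde\xi_1)]$ by at most $Cn^{-1/20}\log^2n$. Since $\varphi$ is bounded, this error is absorbed in the two bounds above.

In \eqref{eq:decomp}, we have $|\eE H(S_k)|\leq C\nu/\sqrt n$, and the last term is at most $Cn^{-19/20}\log^2n$. All these estimates are uniform in $x$. Hence
\begin{equation}\label{eq:perk}
\|G_k^*-G_k\|_\infty\leq\frac C{\nu\sqrt n\,\varphi(z_k)}\qquad(|z_k|\leq\nu).
\end{equation}

\textit{Step 4: averaging over $K$.} Since $|K-sM|\leq1$, we have $|z_K-s\xi_2|\leq n^{-1/2}\log n$. Applying \eqref{eq:couple} with $k=\lceil ns\rceil$ gives a standard normal $Z$ with $\eE|z_K-sZ|\leq Cn^{-1/5}\log n$. The function $y\mapsto1/\varphi(\min(|y|,\nu))$ is $C\nu n^{\delta/2}$-Lipschitz and is at most $1/\varphi(y)$. Therefore
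\[
\eE\Big[\frac1{\varphi(z_K)};\ |z_K|\leq\nu\Big]\leq\eE\frac1{\varphi(sZ)}+o(1)=\sqrt{2\pi s}\;\eE e^{sZ^2/2}+o(1)=\sqrt{\frac{2\pi s}{1-s}}+o(1).
\]
By \eqref{eq:perk}, the indices with $|z_k|\leq\nu$ also contribute at most $C/(\nu\sqrt n)$. Since $\nu=\sqrt{s\delta\log n}$, the lemma follows. \qed

\end{document}
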